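# Optimal arrangements of rigid particles settling in Bingham fluids and a crystallization threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how equal heavy particles should be arranged in a Bingham fluid so that the least yield stress holds them at rest, and whether the best arrangements must be ordered. The setting is the anti-plane exchange flow of Frigaard, Iglesias, Mercier, Pöschl and Scherzer. For circular particles we prove that, at every volume fraction $\phi$, the hexagonal array minimizes the critical yield number $Y_c$ among all periodic arrangements, and we compute the minimum. Equivalently, this array maximizes the Cheeger constant of the complement of a packing of given density. There is a sharp threshold $\phi_*\approx0.7794$. Below it, the particles can be displaced independently by an explicit amount without changing $Y_c$. From $\phi_*$ on, the hexagonal array is the only minimizer. We also obtain an exact criterion for the bridging of two particles, and determine for symmetric convex particles when the elementary lower bound on $Y_c$ is attained.

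## 1 Introduction

A heavy particle released in a Newtonian fluid always sinks. In a Bingham fluid it stays in place once the ratio of yield stress to buoyancy stress reaches a critical value $Y_c$. Thresholds of this kind have been known to be geometric since the work of Mosolov and Miasnikov [12], who expressed the onset of duct flow through the largest ratio of area to perimeter among subsets of the cross-section.

Frigaard, Iglesias, Mercier, Pöschl and Scherzer [5] developed the corresponding theory for cylindrical particles that settle along their axes while the fluid flows back upwards. They reduced the computation of $Y_c$ to two Cheeger-type problems. Their examples, one of which is a periodic array of discs, show that nearby particles can be joined by *bridges* of unyielded fluid. They note the absence of general results on the range of bridging, and close by asking about perturbations of a regular array. Independent particle velocities were treated by Iglesias, Mercier and Scherzer [7], who also suggest optimizing the distribution of the particles. Simulations of in-plane flow [9] show that clustering can make a suspension harder to hold than a single particle.

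In this paper we ask whether the most stable suspension of given concentration has to be a crystal. For unit discs at volume fraction $\phi$ we prove the sharp bound
$$
Y_c\ \ge\ Y_{\rm hex}(\phi):=\begin{cases}(1-\phi)/2,&\phi\le\phi_*,\\ \phi\,r_1,&\phi\ge\phi_*,\end{cases}\qquad \phi_*\approx0.7794. \tag{1.1}
$$
Here $r_1$ solves $|H\setminus B_{1+r}|=2\pi r^2$, where $H$ is the regular hexagon of area $\pi/\phi$ and $B_{1+r}$ is the concentric disc of radius $1+r$. The hexagonal array attains the bound for every $\phi$. It is the only minimizer if and only if $\phi\ge\phi_*$.

The problem amounts to maximizing the Cheeger constant of a perforated domain. For convex sets [8] and for Jordan domains without necks [10], the Cheeger constant is $1/r$, where $r$ is the distance at which the inner parallel set has area $\pi r^2$. This rule fails in the presence of holes [10]. We use a complementary rule: a bridge between two particles is favourable exactly when their outer parallel sets overlap in an area larger than $\pi r^2$. The candidate sets for regular arrays of cylinders go back to Princen's calculations of capillary rise [13]. The task here is to compare such arrays with arbitrary arrangements.

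Hexagonal patterns are known in two other Cheeger problems. Bucur and Fragalà [2] proved the honeycomb asymptotics for optimal Cheeger clusters. Bucur, Buttazzo and de Villeroché [1] obtain a hexagonal pattern of small holes when the Cheeger constant is *minimized* under an inradius constraint. In our problem it is maximized at fixed density, up to close packing, and the topology of the Cheeger set changes along the way. From discrete geometry we borrow the idea behind Sz.-Nagy's inequality for parallel sets [15], a case of L. Fejes Tóth's moment theorem [4], and the packing theorem of Fejes Tóth and Rogers [4, 14].

### 1.1 Summary and outline

Section 2 sets up the periodic model. In Section 3 we relate $Y_c$ to a Cheeger constant, compute the energy of a bridge, and estimate $Y_c$ for lattices of symmetric convex particles. This determines when the elementary lower bound is attained (Theorem 3.6).

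Section 4 treats discs. We prove (1.1) in Theorem 4.5 and locate the threshold in Theorem 4.6. We then transfer the bound to large bounded containers. Section 5 contains examples.

All results concern anti-plane flow.

## 2 Modelling

The cross-section of a particle is a compact, strictly convex set $K=-K\subset\mathbb R^2$ with $C^2$ boundary. Lengths are scaled by the particle size $\hat L$, so that for circular particles $K$ is the unit disc.

An *arrangement* is a nonempty set $X\subset\mathbb R^2$, invariant under some lattice $\Gamma$, such that the particles $x+K$, $x\in X$, are pairwise disjoint. The torus $\mathbb T=\mathbb R^2/\Gamma$ then contains $N$ particles, with union $\Omega_s$, and the fluid occupies $\Omega_f=\mathbb T\setminus\Omega_s$. Both $\Gamma$ and $N$ are arbitrary. We write
$$A=|\mathbb T|/N,\qquad \phi=|K|/A .$$
Subsets of $\mathbb T$ are identified with their periodic lifts, and their area and perimeter are counted per period.

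The yield number is $Y=\hat\tau_Y/((\hat\rho_s-\hat\rho_f)\hat g\hat L)$, where $\hat\tau_Y$ is the yield stress, $\hat\rho_s>\hat\rho_f$ are the densities and $\hat g$ is gravity. As in [5], the axial velocity minimizes
$$\frac12\int_{\mathbb T}|\nabla w|^2+Y\int_{\mathbb T}|\nabla w|-\int_{\Omega_s}w$$
over
$$\mathcal V=\Big\{w\in H^1(\mathbb T):\ \int_{\mathbb T}w=0,\ \ \nabla w=0\text{ in }\Omega_s\Big\}.$$
The minimizer vanishes if and only if $Y\ge Y_c$, where
$$Y_c:=\sup_{w\in\mathcal V\setminus\{0\}}\frac{\int_{\Omega_s}w}{\int_{\mathbb T}|\nabla w|}. \tag{2.1}$$
In (2.1) the particles may have different velocities. We write $Y_c^{\rm link}$ for the supremum over functions that take a single value on $\Omega_s$, which is the case considered in [5].

## 3 Periodic exchange flow problem

### 3.1 Critical yield numbers and Cheeger constants

Let
$$r_c:=\sup_{E\subset\Omega_f,\ |E|>0}\frac{|E|}{\operatorname{Per}E}$$
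be the reciprocal of the Cheeger constant of $\Omega_f$. By the coarea formula and smooth approximation, $r_c$ is also the supremum of $\int u/TV(u)$ over nonzero $u\in BV(\mathbb T)$ vanishing on $\Omega_s$, and it suffices to take nonnegative $u\in C_c^\infty(\Omega_f)$.

For $r>0$ we set
$$J_r(E)=|E|-r\operatorname{Per}E,\qquad \mathcal T_r(G)=|G|+r\operatorname{Per}G,\qquad M(r)=\max_{E\subset\Omega_f}J_r(E).$$
Then $J_r(\mathbb T\setminus G)=|\mathbb T|-\mathcal T_r(G)$. The function $M$ is nonnegative and convex, hence continuous, and $M(r)=0$ if and only if $r\ge r_c$. We will use the submodularity inequality [11, Lem. 12.22]
$$\operatorname{Per}(E\cup G)+\operatorname{Per}(E\cap G)\le\operatorname{Per}E+\operatorname{Per}G. \tag{3.1}$$

**Definition 3.1.** Let
$$r_0=\frac{|\Omega_f|}{\operatorname{Per}\Omega_f}=\frac{A-|K|}{\operatorname{Per}K},$$
so that $\mathcal T_{r_0}(K)=A$. An arrangement is *ideal* if $r_c=r_0$, that is, if $\Omega_f$ is its own Cheeger set.

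**Proposition 3.2.** *The numbers $Y_c$ and $r_c$ do not depend on the choice of the period lattice, and*
$$Y_c\ \ge\ Y_c^{\rm link}=\phi\,r_c\ \ge\ \phi\,r_0=(1-\phi)\frac{|K|}{\operatorname{Per}K}. \tag{3.2}$$
*If $X$ is a lattice or is ideal, then $Y_c=Y_c^{\rm link}$.*

*Proof.* If $w\in\mathcal V$ equals $a$ on $\Omega_s$, then $u=a-w$ vanishes on $\Omega_s$ and $\int_{\Omega_s}w=\phi\int u$. Every $u\in H^1(\mathbb T)$ vanishing on $\Omega_s$ arises in this way. This gives (3.2).

Averaging $w$ over translations that preserve $X$ keeps the numerator of (2.1) and does not increase the denominator. Hence the period is irrelevant. For a lattice we may take $N=1$, and the two yield numbers agree.

Now let $X$ be ideal and $w\in\mathcal V$. A level set $G=\{w>t\}$ contains some number $k$ of particles and misses the others. Since $M(r_0)=0$,
$$\mathcal T_{r_0}(G)+(N-k)A\ \ge\ \mathcal T_{r_0}(G\cup\Omega_s)\ \ge\ |\mathbb T|=NA.$$
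Multiplying by $\phi$ gives $|G\cap\Omega_s|-\phi|G|\le\phi r_0\operatorname{Per}G$. Integration in $t$ yields $\int_{\Omega_s}w\le\phi r_0\int|\nabla w|$. ∎

We need the following standard description of maximizers; compare [10, Prop. 2.5].

**Lemma 3.3.** *A maximizer $E$ of $J_r$ has an open representative with $C^1$ boundary. Each component of $\partial E\cap\Omega_f$, called a free arc, is an arc of radius $r$ and length at most $\pi r$, with $E$ on the side of its centre. The corresponding disc touches two different particles from outside at the endpoints of the arc.*

*Proof.* Extend the normal of $\partial\Omega_s$ to a $C^1$ field of length at most one. The divergence theorem on $G\cap\Omega_s$ gives $\operatorname{Per}(G\cap\Omega_f)\le\operatorname{Per}G+C|G\cap\Omega_s|$ for every $G$. Hence $\operatorname{Per}E\le\operatorname{Per}G+C'|E\triangle G|$, and $\partial E$ is $C^1$ by the regularity of planar almost minimizers [11, Thms. 26.5 and 28.1].

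In $\Omega_f$ the first variation gives curvature $1/r$. The second variation gives $\int(\psi'^2-r^{-2}\psi^2)\ge0$ for $\psi$ compactly supported in a free arc, which bounds its length by $\pi r$. At an endpoint, the inner normal of $E$ is the outer normal of the particle. The disc therefore meets that convex particle at this point only. ∎

### 3.2 Bridges between two particles

Let $K^r=K+\overline B_r$ be the outer parallel set, and define the overlap
$$L_r(v)=|K^r\cap(v+K^r)| .$$
If $K$ and $v+K$ share a point $y$, then both parallel sets contain $\overline B_r(y)$. By smoothness of $K$, the boundary of each meets this disc in at most one point. Thus
$$L_r(v)>\pi r^2\quad\text{whenever }K\cap(v+K)\ne\emptyset. \tag{3.3}$$

Consider now disjoint particles $K_1$ and $K_2=v+K_1$ at distance less than $2r$. They are exchanged by the reflection $z\mapsto z'$ in the midpoint $o$ of their centres. By strict convexity, $\partial K_1^r$ and $\partial K_2^r$ meet in exactly two points $q$ and $q'$. The disc $D=\overline B_r(q)$ touches $K_i$ at a point $p_i$. Let $\gamma$ be the shorter open arc of $\partial D$ from $p_1$ to $p_2$, and let $\beta\in(0,\pi)$ be its angle.

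The lens $K_1^r\cap K_2^r$ is symmetric about $o$ and has exterior angle $\beta$ at $q$ and $q'$. Along each of its two sides the tangent therefore turns by $\theta=\pi-\beta$.

**Lemma 3.4.**

(i) *If $|q-q'|\le2r$, then $L_r(v)<\pi r^2$, and $\gamma$ meets $\gamma'$.*

(ii) *If $|q-q'|>2r$, then $\gamma$, $\gamma'$ and two arcs $\sigma_i\subset\partial K_i$ bound an open set $W$, the bridge. It is disjoint from $K_1\cup K_2\cup D\cup D'$ and contains no translate of $K$. Moreover, writing $|\cdot|$ also for length,*
$$r\big(|\sigma_1|+|\sigma_2|-|\gamma|-|\gamma'|\big)-|W|=L_r(v)-\pi r^2. \tag{3.4}$$

*Proof.* (i) Let $l$ be the length of a side of the lens. Its curvature is at most $1/r$. Projecting it onto the direction halfway between its end tangents gives
$$2r\ \ge\ |q-q'|\ \ge\ 2r\sin\tfrac\theta2+(l-r\theta)\cos\tfrac\theta2 .$$
Hence $l\le r\theta+2r\tan(\beta/4)<\pi r$. The isoperimetric inequality gives $L_r(v)<\pi r^2$.

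Strict convexity of $K_i^r$ gives $(p_i-q)\cdot(q'-q)>0$, and smoothness of $K_i$ gives $|p_i-q'|>r$. So $p_1$, $p_2$ and their reflections project orthogonally into the segment $[q,q']$. This segment misses $K_1$, since it is covered by $o$ and the interiors of $D$ and $D'$. Therefore $[p_1,p_2']\subset K_1$ misses the line $qq'$, and $p_1,p_2$ lie on opposite sides of that line.

It follows that $\gamma$ contains the point of $\partial D$ in the direction $q'-q$. This point belongs to $D'$, while $p_1,p_2$ do not. Thus $\gamma$ contains the nonempty symmetric set $\partial D\cap\partial D'$, and so does $\gamma'$.

(ii) The convex sets $K_1,D,K_2,D'$ form a ring in which consecutive sets are tangent and opposite sets are disjoint. Let $W$ be the bounded component of the complement of their union. It lies inside the parallelogram of the four contact points, hence in the interior of the convex hull of $K_1\cup K_2$. Perpendicular to $v$, this hull has the same width as $K$. So no translate of $K$ fits in $W$.

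The four sides of $W$ meet in cusps, so by Gauss–Bonnet their turning angles add up to $2\pi$. By symmetry each is less than $\pi$. The circular sides are therefore $\gamma$ and $\gamma'$, and the parallel arcs of the other two sides $\sigma_i$ are the sides of the lens.

Let $C_i$ be the region swept by the outer normal segments of length $r$ along $\sigma_i$. Let $S$ be the sector of $D$ spanned by $\gamma$. Then, almost everywhere,
$$1_{C_1}+1_{C_2}=1_{K_1^r\cap K_2^r}+1_W+1_S+1_{S'},$$
because both sides have compact support and the same jumps. Integrating gives
$$r(|\sigma_1|+|\sigma_2|)+r^2\theta=L_r(v)+|W|+r^2\beta .$$
Since $|\gamma|=r\beta$ and $\theta+\beta=\pi$, this is (3.4). ∎

### 3.3 Lattices and ideal arrangements

**Proposition 3.5.** *Let $X$ be a lattice arrangement, and suppose that*
$$\Psi(r):=A-|K|-r\operatorname{Per}K+\frac12\sum_{v\in X\setminus\{0\}}\big(L_r(v)-\pi r^2\big)_+\le0 .$$
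*Then $r_c\le r$.*

*Proof.* Take $\Gamma=X$, and let $E$ maximize $J_r$. We must show $J_r(E)\le0$, so we may assume that $E$ is nonempty. By (3.1), $E\cup(-E)$ is also a maximizer. We may thus assume that the lift of $E$ is symmetric about the midpoint of any two lattice points.

Let $\gamma$ be a free arc, joining $K_1$ and $K_2$. Its reflection $\gamma'$ is a free arc too. If the two particles were at distance $2r$, these arcs would close up to a circle of radius $r$. Shrinking that circle slightly would increase $J_r$, so the distance is less than $2r$. Distinct free arcs are disjoint, so we are in case (ii) of Lemma 3.4.

No other particle meets the bridge $W$, since it can neither meet $\partial W$ nor fit inside $W$. A free arc meeting $W$ would stay in $W$ and join $K_1$ to $K_2$. It would then lie on $\partial D$ or $\partial D'$, which is impossible. As $E$ lies on the other side of $\gamma$, we conclude that $W$ is a component of $\Omega_f\setminus\overline E$.

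Since $\Omega_f$ is connected, every component of $\Omega_f\setminus\overline E$ has a free arc on its boundary, and is therefore a bridge. Per period there is at most one bridge for each pair $\pm v$. Let $V$ be the set of vectors $v$ that occur. By (3.4),
$$J_r(E)=J_r(\Omega_f)+\frac12\sum_{v\in V}\big(L_r(v)-\pi r^2\big)\le\Psi(r)\le0 .\qquad∎$$

For a bounded, open, convex set $C=-C$, let $\Delta(C)$ be the least determinant of a lattice with no nonzero point in $C$. The theorem of Fejes Tóth and Rogers [4, 14] states that a periodic set with no nonzero difference in $C$ has area at least $\Delta(C)$ per point.

**Theorem 3.6.** *Given $K$ and $\phi\in(0,1)$, let*
$$r_0=\frac{(1-\phi)|K|}{\phi\operatorname{Per}K},\qquad C=\{v:\ L_{r_0}(v)>\pi r_0^2\}.$$
*An ideal arrangement of volume fraction $\phi$ has no nonzero difference in $C$, and for lattices this condition is also sufficient. The value $Y_c=(1-\phi)|K|/\operatorname{Per}K$ is attained by some arrangement if and only if $|K|/\phi\ge\Delta(C)$. In that case it is attained by a lattice.*

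*Proof.* Suppose that $K_2=v+K_1$ are particles with $v\in C\setminus\{0\}$. By Lemma 3.4 they have a bridge $W$, and $Z=K_1\cup K_2\cup W$ satisfies $\mathcal T_{r_0}(Z)<2A$. Enlarge the period so that $\overline Z$ embeds in $\mathbb T$. The particles are at positive distance from each other, so $\mathcal T_{r_0}(Z\cap\Omega_s)\ge2A$. By (3.1),
$$\mathcal T_{r_0}(Z\cup\Omega_s)<\mathcal T_{r_0}(\Omega_s)=|\mathbb T| .$$
Hence $M(r_0)>0$, and the arrangement is not ideal.

Conversely, a lattice of determinant $|K|/\phi$ with no nonzero point in $C$ is an arrangement by (3.3). It has $\Psi(r_0)=0$, so it is ideal.

By Proposition 3.2, the stated value is attained exactly by the ideal arrangements. The set $C$ is bounded, open and symmetric. It is convex because $\sqrt{L_{r_0}}$ is concave on its support, by the Brunn–Minkowski inequality. An ideal arrangement therefore has $A\ge\Delta(C)$. If this inequality holds, we obtain an ideal lattice by dilating one that realizes $\Delta(C)$. ∎

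## 4 Optimal arrangements of discs

In this section $K$ is the unit disc and $0<\phi<\phi_{\max}=\pi/\sqrt{12}$. We proceed in three steps.

- We bound the yield number of the hexagonal array from above, using Proposition 3.5.
- For an arbitrary arrangement we construct a test set that gives the matching lower bound.
- We decide for which $\phi$ the minimizer is unique.

We have
$$A=\pi/\phi=\pi(1+2r_0),\qquad r_0=\frac{1-\phi}{2\phi}.$$
Let $H$ be a regular hexagon of area $A$ centred at the origin, and let $b$ be its inradius. Then $A=\sqrt{12}\,b^2$, and the hexagonal array has spacing $2b$. We abbreviate $R=1+r$. For $|v|=2R\cos\alpha$,
$$L_r(v)=R^2(2\alpha-\sin2\alpha). \tag{4.1}$$
As this depends only on $|v|$, we also write $L_r(|v|)$.

### 4.1 Particular case: the hexagonal array

The function $r\mapsto|H\setminus B_{1+r}|-2\pi r^2$ is strictly decreasing and has a unique positive zero $r_1$. For $b\le R\le2b/\sqrt3$, the disc $B_R$ leaves $H$ in six disjoint caps, so
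$$|H\setminus B_R|-2\pi r^2=A-\pi(1+2r)+3\big(L_r(2b)-\pi r^2\big). \tag{4.2}$$

Define $\alpha(\phi)\in(0,\pi/2)$ and $F$ by
$$\cos^2\alpha(\phi)=\frac{b^2}{(1+r_0)^2}=\frac{4\phi_{\max}\,\phi}{(1+\phi)^2},\qquad F(\alpha)=2\alpha-\sin2\alpha+\sqrt{12}\cos^2\alpha-\pi .$$
From (4.1) and $\pi r_0^2=\pi(1+r_0)^2-A$ we get
$$L_{r_0}(2b)-\pi r_0^2=(1+r_0)^2F(\alpha(\phi)). \tag{4.3}$$

**Lemma 4.1.** *There is a unique $\phi_*\in(0,\phi_{\max})$ with $F(\alpha(\phi_*))=0$. For $\phi\le\phi_*$ we have $L_{r_0}(2b)\le\pi r_0^2$. For $\phi\ge\phi_*$ we have $r_1\ge r_0$, with equality exactly at $\phi_*$, and*
$$b<1+r_1<2b/\sqrt3. \tag{4.4}$$

*Proof.* We have $F'(\alpha)=4\sin\alpha\,(\sin\alpha-\sqrt3\cos\alpha)$, and
$$F(0)>0,\qquad F(\pi/6)=\sqrt3-2\pi/3<0,\qquad F(\pi/2)=0 .$$
So $F$ has a single zero $\alpha_*$ in $(0,\pi/2)$, where it changes from positive to negative, and $\alpha_*<\pi/6$. The function $\alpha(\phi)$ decreases strictly from $\pi/2$. At $\phi_{\max}$ the discs touch, so $F(\alpha(\phi_{\max}))>0$ by (3.3) and (4.3). This proves the first two claims.

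For $\phi\ge\phi_*$ we have $0<\alpha(\phi)<\pi/6$, so (4.2) applies at $r_0$. Its value there is $3(1+r_0)^2F(\alpha(\phi))$, which is nonnegative and vanishes exactly at $\phi_*$. This gives the comparison of $r_1$ with $r_0$, and $1+r_1>b$. The other inequality in (4.4) holds because $|H\setminus B_{1+r_1}|>0$. ∎

Numerically, $\alpha_*\approx0.333305$ and $\phi_*\approx0.77940$. This completes the definition of $Y_{\rm hex}$ in (1.1).

**Proposition 4.2.** *The hexagonal array satisfies $Y_c\le Y_{\rm hex}(\phi)$. It is ideal for $\phi\le\phi_*$.*

*Proof.* For $\phi\le\phi_*$ we have $\Psi(r_0)=0$, since $L_{r_0}$ decreases with the distance. For $\phi\ge\phi_*$, (4.4) shows that only the six nearest neighbours contribute to $\Psi(r_1)$. By (4.2),
$$3\big(L_{r_1}(2b)-\pi r_1^2\big)=\pi(1+2r_1)-A=2\pi(r_1-r_0)\ge0,$$
so $\Psi(r_1)=0$. In both cases we conclude by Propositions 3.5 and 3.2. ∎

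### 4.2 General case ($X$ not a lattice)

In the next two lemmas $X$ is an arrangement of unit discs of any density, while $A$, $H$ and $b$ remain those determined by $\phi$. Let
$$U_r=\{z\in\mathbb T:\ \operatorname{dist}(z,X)>1+r\}.$$
Every vertex of the Voronoi tessellation of $X$ has degree at least three. By Euler's formula on the torus, the tessellation has at most $2N$ vertices and $3N$ edges.

**Lemma 4.3.** *For every $r>0$ we have $M(r)\ge|U_r|-2\pi Nr^2$.*

*Proof.* By continuity we may assume that no two of the circles $\partial B_R(x)$, $x\in X$, are tangent, and that no three have a common point. We may also assume that $U=U_r$ is nonempty. Its boundary consists of concave circular arcs, of total angle $\Theta$, and of convex corners $q$ with exterior angles $\beta_q$.

Each component of $U$ contains a local maximum of $\operatorname{dist}(\cdot,X)$, and such a point is a Voronoi vertex. So there are at most $2N$ components, each of Euler characteristic at most one. By Gauss–Bonnet,
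$$\sum_q\beta_q-\Theta=2\pi\chi(\overline U)\le4\pi N. \tag{4.5}$$

We test with the morphological opening $E=\{\operatorname{dist}(\cdot,U)<r\}\subset\Omega_f$. For a corner $q$, let $I_q$ be the set of unit vectors $e$ with $\operatorname{dist}(q+re,U)=r$. These are outer normals at $q$, so $|I_q|\le\beta_q$. Consider the following segments of length $r$:

- from $q$ to $q+re$, for $e\in I_q$;
- from $x+Re$ to $x+e$, whenever $x\in X$ and $x+Re$ is a smooth point of $\partial U$.

In both cases the initial point is a nearest point of $\overline U$ to the final point. In the second case this holds because $B_R(x)$ misses $U$. An interior point of a segment thus has the initial point as its unique nearest point, so the open segments are pairwise disjoint. They lie in $E\setminus U$, and every point of $\partial E$ is the final point of one of them. Hence
$$|E|\ge|U|+\frac{R^2-1}2\,\Theta+\frac{r^2}2\sum_q|I_q|,\qquad \operatorname{Per}E\le\Theta+r\sum_q|I_q| .$$
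It follows that $J_r(E)\ge|U|-\frac{r^2}2\big(\sum_q|I_q|-\Theta\big)$, and (4.5) finishes the proof. ∎

For $\eta>0$, call a particle $x$ *$\eta$-regular* if its Voronoi cell is a hexagon within Hausdorff distance $\eta$ of a rotated copy of $H$ centred at $x$. Let $N_\eta$ be the number of particles per period that are not $\eta$-regular.

The next lemma is a periodic form of a case of Fejes Tóth's moment theorem [4], for which stability versions appear in [3, 6]. We include a proof of the form we need.

**Lemma 4.4.** *Let $b<R<2b/\sqrt3$ and $\eta>0$. There are $\mu=\mu(b,R)\in(0,1)$ and $c=c(b,R,\eta)>0$ such that*
$$|U_r|\ \ge\ N|H\setminus B_R|+(1-\mu)(|\mathbb T|-NA)+cN_\eta .$$

*Proof.* Put $\mu=\sqrt3\tan(\arccos(b/R))$. For a triangle $T$ with apex at the origin and apex angle $2\omega\in(0,\pi)$, let
$$\Phi(T)=|T\cap B_R|-\mu|T| .$$
We first maximize $\Phi$ over the lengths $s,t$ of the two legs. Small triangles have $\Phi>0$. Also $\Phi(T)\le2R\min(s,t)$, and $\Phi(T)>0$ forces $\mu\,st\sin2\omega\le2\pi R^2$. So maximizing sequences stay in a compact subset of $(0,\infty)^2$, and a maximizer exists.

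At a maximizer, varying $s$ and $t$ shows that $1_{B_R}-\mu$ is orthogonal to all affine functions on the base. The part of the base inside $B_R$ therefore has relative length $\mu$ and the same midpoint as the base. It is then a full chord of $B_R$, so $T$ is isosceles. The chord subtends an angle $2\alpha$ with $\tan\alpha=\mu\tan\omega$. Thus the maximizer is unique, and the maximum is
$$m(\omega)=R^2\big(\omega-\arctan(\mu\tan\omega)\big).$$
This function is strictly concave on $[0,\pi/2)$, because
$$m'(\omega)=R^2\Big(1-\frac{\mu}{\cos^2\omega+\mu^2\sin^2\omega}\Big)$$
is strictly decreasing. For $\omega=\pi/6$ the maximizer is the equilateral triangle $T_0$ of height $b$, by the choice of $\mu$.

Let $\ell$ be the tangent line of $m$ at $\pi/6$. Then $\Phi(T)\le\ell(\omega)$ for all $T$, and
$$\ell(0)>m(0)=0,\qquad 6\ell(\pi/6)=|H\cap B_R|-\mu A .$$
If $\ell(\omega_n)-\Phi(T_n)\to0$, then $\omega_n\to\pi/6$ by strict concavity. The compactness and uniqueness above then give $T_n\to T_0$ up to rotations.

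Cut each Voronoi cell into triangles with apex at its particle centre. If all triangles of a cell are close enough to $T_0$, there are six of them and the particle is $\eta$-regular. Every other cell therefore contains a triangle with $\ell(\omega)-\Phi(T)\ge c$, for some $c=c(b,R,\eta)>0$.

There are at most $6N$ triangles, and their half-angles add up to $\pi N$. Summing over them,
$$(1-\mu)|\mathbb T|-|U_r|=\sum_T\Phi(T)\le6N\ell(\pi/6)-cN_\eta ,$$
which is the claim. ∎

**Theorem 4.5.** *Every arrangement of unit discs with volume fraction $\phi$ satisfies*
$$Y_c\ \ge\ Y_c^{\rm link}\ \ge\ Y_{\rm hex}(\phi).$$
*For the hexagonal array both inequalities are equalities. Equivalently, the Cheeger constant of $\Omega_f$ is at most $\phi/Y_{\rm hex}(\phi)$, with equality for the hexagonal array.*

*Proof.* For $\phi\le\phi_*$ the lower bound is (3.2). Let $\phi\ge\phi_*$. By (4.4), Lemma 4.4 applies to all $r<r_1$ close to $r_1$. Together with Lemma 4.3 it gives
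$$M(r)\ge N\big(|H\setminus B_{1+r}|-2\pi r^2\big)>0 .$$
Hence $r_c\ge r_1$, and (3.2) gives the bound. Equality for the hexagonal array follows from Proposition 4.2. ∎

### 4.3 Geometrical properties of optimal arrangements

For $\phi<\phi_*$ put $a=\sqrt{\phi_*/\phi}>1$, and define
$$g(\rho)=\frac{1+2r_0-\rho^2}{2\rho},\qquad k(\rho)=\frac{\sqrt{r_0^2-g(\rho)^2}}{1+r_0},\qquad \varepsilon(\phi)=\int_1^ak(\rho)\,d\rho .$$
On $[1,a]$ the function $g$ is positive and decreases from $g(1)=r_0$. Thus $0\le k<1$ and $\varepsilon(\phi)>0$.

**Theorem 4.6.** *The following statements hold for $Y_c$ and for $Y_c^{\rm link}$.*

(i) *Let $\phi<\phi_*$. Displace each particle of the hexagonal array by a vector of length at most $\varepsilon(\phi)$, periodically with any period. The resulting arrangement still has $Y_c=Y_{\rm hex}(\phi)$.*

(ii) *Let $\phi\ge\phi_*$. For every $\eta>0$ there is $c=c(\phi,\eta)>0$ such that every arrangement of volume fraction $\phi$ satisfies*
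$$Y_c\ \ge\ Y_{\rm hex}(\phi)+c\,\frac{N_\eta}{N}.$$
*In particular, the hexagonal array is the only minimizer, up to isometries.*

*Proof.* (i) By Proposition 3.2 it suffices to show that $\int u\le r_0\int|\nabla u|$ for nonnegative $u\in C_c^\infty(\Omega_f)$.

Place discs of radius $a$ at the unperturbed sites, and let $\Omega_a$ be their complement. These discs have volume fraction $\phi_*$. By Proposition 4.2 and scaling, $\Omega_a$ is its own Cheeger set, with ratio of area to perimeter $g(a)$. Applying this to $u1_{\Omega_a}$ gives
$$\int_{\Omega_a}u\ \le\ g(a)\int_{\Omega_a}|\nabla u|+g(a)\int_{\partial\Omega_a}u . \tag{4.6}$$

Now take one site as the origin, and let $\xi$ be the displacement of its particle. Set
$$y(\rho)=\frac{\xi}{\varepsilon(\phi)}\int_\rho^ak,\qquad z(\rho,\vartheta)=y(\rho)+\rho e,\qquad e=(\cos\vartheta,\sin\vartheta).$$
Since $|y'|\le k<1$, the circles $z(\rho,\cdot)$, $1\le\rho\le a$, are nested. They foliate the region $O$ between the displaced particle and $\partial B_a$. The Jacobian is
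$$\mathcal J=\rho(1+y'\cdot e)=\partial_\rho P+\partial_\vartheta Q,\qquad P=-\rho g,\quad Q=-\rho\,y'\cdot e^\perp .$$
We integrate by parts in $(\rho,\vartheta)$ and use that $u=0$ at $\rho=1$. This gives
$$\int_Ou=-g(a)\int_{\partial B_a}u-\int_O\zeta\cdot\nabla u, \tag{4.7}$$
where
$$\zeta=\frac{P\,\partial_\rho z+Q\,\partial_\vartheta z}{\mathcal J}=-g\,e-(g+\rho)\frac{y'\cdot e^\perp}{1+y'\cdot e}\,e^\perp .$$
The last fraction has modulus at most $k/\sqrt{1-k^2}$. From $\rho^2+2\rho g=1+2r_0$ we get $1-k^2=(g+\rho)^2/(1+r_0)^2$. Therefore
$$|\zeta|^2\le g^2+(1+r_0)^2k^2=r_0^2 .$$
Add (4.7), for all particles, to (4.6). The boundary terms cancel, and $g(a)\le r_0$ gives the required inequality.

(ii) We know that $r_c\ge r_1$. Since $M(r_c)=0$, Lemma 4.3 gives $|U_{r_c}|\le2\pi Nr_c^2$. The set $U_{r_1}\setminus U_{r_c}$ is covered by $N$ annuli with radii $1+r_1$ and $1+r_c$. Lemma 4.4 at $r_1$ now yields
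$$2\pi Nr_1^2+cN_\eta\ \le\ |U_{r_1}|\ \le\ 2\pi Nr_c^2+\pi N\big((1+r_c)^2-(1+r_1)^2\big),$$
that is,
$$c\,N_\eta/N\le\pi(r_c-r_1)(2+3r_c+3r_1).$$
If $r_c\le r_1+1$, this proves the estimate with a new constant. Otherwise the estimate is trivial, because $N_\eta\le N$.

A minimizer has $N_\eta=0$ for every $\eta$. All its Voronoi cells are then regular hexagons of area $A$ centred at the particles, so it is the hexagonal array. ∎

### 4.4 Behavior of $Y_c$ in large containers

We return to the setting of [5], where the fluid fills a bounded domain $\Omega$ and $w\in H_0^1(\Omega)$ in (2.1). As shown there, the supremum for linked particles may be taken over $BV$ functions, with jumps on $\partial\Omega$ counted.

**Proposition 4.7.** *Let $\Omega_n$ be bounded, simply connected Lipschitz domains with $\operatorname{Per}\Omega_n/|\Omega_n|\to0$. Suppose they contain disjoint closed unit discs, placed in any way, whose volume fractions tend to $\phi$. Then*
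$$\liminf_{n\to\infty}Y_c\ \ge\ \liminf_{n\to\infty}Y_c^{\rm link}\ \ge\ Y_{\rm hex}(\phi).$$
*If the $\Omega_n$ are unions of Voronoi cells of the hexagonal array, with their particles, then $Y_c\to Y_{\rm hex}(\phi)$.*

*Proof.* Fix $r$ slightly smaller than $Y_{\rm hex}(\phi)/\phi$. There are $\kappa>0$ and $A'\in(0,A)$ such that every periodic arrangement, of any density, satisfies
$$M(r)\ge\kappa\,(|\mathbb T|-NA').$$
For $\phi\le\phi_*$ this follows by testing with $\Omega_f$. For $\phi>\phi_*$ it follows from Lemmas 4.3 and 4.4.

Fix $A''\in(A',A)$ and a square grid of large mesh $l$. The squares contained in $\Omega_n$ cover all but a vanishing proportion of it. For large $n$, one of them therefore has at most $l^2/A''$ whole discs in its interior. Regard this square, with only these discs, as a torus. It contains a set that avoids them and satisfies $J_r\ge\kappa(1-A'/A'')l^2$. If there are no such discs, we take the whole torus.

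Intersect this set with the concentric open square of side $l-4$. The result $E$ avoids all particles of $\Omega_n$, and $J_r$ has decreased by at most $(8+4r)l$. For $l$ large, $J_r(E)>0$. The test function $1_{\Omega_n}-\frac{|\Omega_n|}{|E|}1_E$ then gives
$$Y_c^{\rm link}\ \ge\ \frac{|\Omega_s|}{\operatorname{Per}\Omega_n+|\Omega_n|/r}\ \longrightarrow\ \phi r .$$
Letting $r$ increase to $Y_{\rm hex}(\phi)/\phi$ proves the lower bound.

For a union of Voronoi cells, an admissible function extends by zero to an admissible function for the hexagonal array with a large period. Hence $Y_c\le Y_{\rm hex}(\phi)$. ∎

## 5 Application examples

### 5.1 Two particles

**Example 5.1** (The range of bridging). Let $\Omega_s=K\cup(v+K)$ lie in a convex container $\Omega$, and let $1/r$ be the Cheeger constant of $\Omega\setminus\Omega_s$. In the solution of [5, Sect. 4], the region that settles with the particles is the smallest minimizer of $\mathcal T_r$ among supersets of $\Omega_s$.

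This set is symmetric about $v/2$, so the argument of Proposition 3.5 applies to its complement. It is therefore either $\Omega_s$ or $\Omega_s\cup W$. By Lemma 3.4, the particles are bridged if and only if
$$|K^r\cap(v+K^r)|>\pi r^2 .$$
For unit discs and $r=1$, the critical distance between the centres is approximately $2.539$.

The bridged set has perimeter at least that of its convex hull, which is $\operatorname{Per}K+2|v|$. So bridging always requires $|v|<\frac12\operatorname{Per}K$. Comparison with the convex hull shows that this bound becomes sharp as $r\to\infty$.

### 5.2 Arrays of discs

**Example 5.2** (Square arrays). The periodic example in [5] uses a square array. By Theorem 3.6 and the computation leading to (4.3), the square lattice is ideal if and only if
$$2\alpha-\sin2\alpha+4\cos^2\alpha\le\pi,\qquad\cos^2\alpha=\frac{\pi\phi}{(1+\phi)^2}.$$
This holds up to $\phi\approx0.5989$. Up to that concentration the square lattice is as stable as the hexagonal one. Beyond it, the square lattice needs a strictly larger yield stress.

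**Example 5.3** (Dilute and dense suspensions). At $\phi=0.1$ the hexagonal spacing is about $6.02$, and each disc may be displaced by $\varepsilon\approx1.25$ without changing $Y_c=0.45$. Since $g(\rho)\le r_0/\rho$, we have $\varepsilon(\phi)/a\to1$ as $\phi\to0$. In this limit the permitted positions of the centres cover the proportion $\phi_*$ of the plane.

At the threshold, $Y_{\rm hex}(\phi_*)\approx0.1103$. As $\phi\to\phi_{\max}$, $Y_{\rm hex}$ tends to approximately $0.0801$, whereas $(1-\phi)/2$ tends to approximately $0.0466$. Unavoidable bridging thus raises the required yield stress by about $72\%$ at close packing.

Two questions remain open. For non-circular particles, Theorem 3.6 gives the minimum of $Y_c$ only where an ideal arrangement exists, and it does not allow the particles to rotate. For a container of prescribed shape, Proposition 4.7 gives only a lower bound, and the voids along a flat wall may prevent it from being attained at high concentration.
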